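# Variance comparisons for time-dependent adjustment sets: a short proof and a counterexample to graphical optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adenyo, Schnitzer, Berger, Guertin and Talbot enlarged the class of time-dependent adjustment sets by allowing variables to be dropped between time points. They stated a theorem comparing asymptotic variances in this class, and concluded that a set read from the causal graph is always optimal. Neither statement holds at its stated strength. In particular, we give a graph on seven nodes in which no optimal set exists. We then prove corrected versions of both theorems with a short argument based on martingale orthogonality and Jensen's inequality. The proposed set is at least as efficient as every classical time-dependent adjustment set and as each of its own supersets, for every causal contrast.

## 1 Introduction

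A causal graph usually admits several adjustment sets that remove confounding, and they can differ in precision. For a point treatment, Henckel et al [1] constructed from the graph a set that is optimal in linear models, and Rotnitzky and Smucler [2] proved that it remains optimal for nonparametric estimators. The latter authors also showed that an optimal set need not exist for a time-dependent treatment. Kim et al [3] recently settled the existence question for time-independent adjustment with hidden variables.

In [2], a variable that is adjusted for at one time is adjusted for at all later times. Adenyo et al [4] removed this requirement and stated two results. Their *comparison theorem* (Theorem 4.3 of [4]) orders the variances along a chain of adjustment sets. Their *optimality theorem* (Theorem 4.4 of [4]) asserts that a graphically defined set $O$ has the smallest variance in the enlarged class, under every compatible distribution.

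We set out to simplify the proofs of these results. A proof at full strength is impossible, because both are false as stated. We establish the following instead.

- Part 1 of the comparison theorem and half of the chain in its part 2 hold, once two variances that [4] treats as equal are distinguished (Theorem 1). The other two inequalities fail for both variances.
- The set $O$ dominates all the adjustment sets of [2], as well as its own supersets (Theorem 2).
- The enlarged class need not contain an optimal set, whichever of the two variances is used (Theorem 3).

Two short lemmas replace the covariance calculations in the appendix of [4], and no result of [1], [2] or [4] is used in the proofs. Several ingredients are known. The weights of Section 3 are recursive Riesz representers in the sense of Chernozhukov et al [5]. Kallus and Uehara [6] used such weights, together with Jensen's inequality, to compare efficiency bounds in Markov and non-Markov decision processes, and the first step of our Lemma 2 adapts their idea. Lemma 1 is the familiar orthogonality property of augmented weighting estimators [7]. We are not aware of an earlier version of Theorem 2 or Theorem 3.

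Section 2 gives the setting and Section 3 defines the two variances and the set $O$. Section 4 contains the results and exact numerical counterexamples, and Section 5 concludes. The remaining proofs are in the Appendix.

## 2 Background

Let $\mathcal G$ be a directed acyclic graph whose nodes are ordered topologically as $X_0,A_0,\dots,X_T,A_T,Y$. Each $X_t$ is a set of covariates, each treatment $A_t$ has finitely many levels (at least two), and $Y$ is the outcome. An overbar denotes a history, and $V_t=\bar X_t\cup\bar A_{t-1}$ is the set of nodes preceding $A_t$.

The model $\mathcal M$ consists of all laws $P$ that factorize according to $\mathcal G$ and give every treatment level positive probability given the parents. Covariate distributions are otherwise unrestricted. For a regime $a=(a_0,\dots,a_T)$, the mean $\chi_a=E(Y^a)$ is given by the g-formula [8]. A *contrast* is a sum $\sum_a c_a\chi_a$, which may have a single term. We write $\|f\|^2=Ef^2$.

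We use two standard facts about d-separation [9, 10].

1. A d-separation implies the corresponding conditional independence under every law that factorizes according to the graph.
2. If two nodes are d-connected given a set, then their conditional covariance given that set is nonzero in some linear structural model on the graph with independent, centred, nondegenerate normal errors.

An *adjustment set* is a sequence $Z=(Z_0,\dots,Z_T)$ with $Z_t\subseteq V_t$. Inclusions between such sequences are understood at each time. We put $Z_{T+1}=\{Y\}$, and take $Z_{-1}$ and $A_{-1}$ to be empty. Let $Z_t^\circ$ be the covariates in $Z_t$, and let $J_t$ indicate that $A_t$ and all treatments in $Z_t$ agree with $a$. The *regressions* of $Z$ are

$$b_{T+1}=Y,\qquad b_t=E(b_{t+1}\mid Z_t^\circ,J_t=1),\qquad b_{-1}=Eb_0 .$$

Its *product weights* are

$$W_{-1}=1,\qquad W_t=W_{t-1}\,I(A_t=a_t)/\pi_t ,$$

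where $\pi_t=P(A_t=a_t\mid Z_t)$ with the treatments in $Z_t$ set according to $a$.

**Definition 1.** The set $Z$ satisfies the *regression identity* (R), or the *weighting identity* (W), if the corresponding equation holds for every $a$ and every $P\in\mathcal M$ at which its terms are defined:

$$\text{(R)}\quad b_{-1}=\chi_a,\qquad\qquad\text{(W)}\quad E(W_TY)=\chi_a .$$

**Definition 2.** A *history* is an adjustment set $H$ with $H_t\cup\{A_t\}\subseteq H_{t+1}$ for $t<T$. It is *sufficient* if it satisfies (R).

Sufficient histories are the time-dependent adjustment sets of [2], in the form given in Definition 1 of [4]. The g-formula says that the full history $V=(V_0,\dots,V_T)$ is sufficient.

Definition 2 of [4] calls an arbitrary adjustment set sufficient if it satisfies (R), and presents (W) as an equivalent condition. The two conditions differ in general (Example 2). The sets that we use to refute variance inequalities satisfy both.

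## 3 Proposal

### 3.1 Two variances for an adjustment set

Up to an additive constant, the efficient influence function attached to $Z$ in [4] is

$$\psi_Z=\sum_{t=-1}^T W_t(b_{t+1}-b_t).$$

This is correct for histories, but other sets may need other weights. Define

$$w_{-1}=1,\qquad w_t=\frac{J_t\,E(w_{t-1}\mid Z_t^\circ)}{P(J_t=1\mid Z_t^\circ)},\qquad \varphi_Z=\sum_{t=-1}^T w_t(b_{t+1}-b_t).$$

We make the usual overlap assumption that the denominator is positive wherever $E(w_{t-1}\mid Z_t^\circ)$ is, and set $0/0=0$. In statements about variances, we assume that the products of weights and regressions that occur are square integrable. This holds, for instance, if $Y$ is bounded and the weights are square integrable.

The weight $w_t$ is the only function of $(Z_t,A_t)$ that vanishes when $J_t=0$ and satisfies

$$E(w_t\mid Z_t^\circ)=E(w_{t-1}\mid Z_t^\circ).\tag{1}$$

It follows that $E(w_tb_{t+1})=E(w_tb_t)=E(w_{t-1}b_t)$, and so $b_{-1}=E(w_TY)$. The Appendix verifies that $\varphi_Z$ is the nonparametric efficient influence function of the functional $P\mapsto b_{-1}$. We write

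$$\sigma_Z^2=\operatorname{var}\varphi_Z,\qquad \tau_Z^2=\operatorname{var}\psi_Z .$$

For a contrast, $\varphi_Z$ and $\psi_Z$ are replaced by their linear combinations over regimes with coefficients $c_a$.

Whenever $w=W$, we have $\sigma_Z^2=\tau_Z^2$, and the equations (R) and (W) are equivalent. This is the case for every history $H$, because $W_t$ is then a function of $(H_t,A_t)$ with $E(W_t\mid H_t)=W_{t-1}$.

### 3.2 Construction of the set $O$

Put $X_{T+1}=\{Y\}$. For $S\subseteq V_t\cup\{A_t\}\cup X_{t+1}$, let $\partial_tS$ consist of the nodes of $V_t\cup\{A_t\}$ that either belong to $S$ or start a directed path to $S$ whose other nodes all lie in $X_{t+1}$. Then

$$S\perp\!\!\!\perp (V_t,A_t)\mid \partial_tS .\tag{2}$$

Indeed, the law of $X_{t+1}$ given $(V_t,A_t)$ is a product of kernels. After the nodes that are neither in $S$ nor ancestors of $S$ are integrated out, this product depends on $(V_t,A_t)$ only through $\partial_tS$.

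Algorithm 1 of [4] builds a graph $\mathcal G_t$ from the set $S$ retained at time $t+1$. It is the subgraph of $\mathcal G$ on $V_t\cup\{A_t\}$, together with a new node $Q_t$ whose parents are $\partial_tS$. By (2), the law of $(V_t,A_t,S)$ factorizes according to $\mathcal G_t$ when the vector $S$ is placed at $Q_t$.

Define

$$O_{T+1}=\{Y\},\qquad O_t=\partial_tO_{t+1}\setminus\{A_t\}.$$

When each $A_t$ is a parent of $Q_t$, this is the set proposed in [4], with $O_{t+1}$ as the retained set, as in the examples of that paper. When that arrow is absent, the formula of [4] returns the empty set, which need not give (R). We keep the definition above in all cases.

## 4 Comparison of adjustment sets

All variance inequalities in the lemmas and in Theorems 1 and 2 hold for every contrast.

**Lemma 1 (Inclusion of variables that do not predict treatment).** *Let $H$ be a history, and let $N\subseteq H$ satisfy $A_t\perp\!\!\!\perp H_t\mid N_t$ for $t=0,\dots,T$. Then $N$ and $H$ have the same product weights, and $\tau_N^2\ge\sigma_H^2$. For a single regime,*

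$$\tau_N^2=\sigma_H^2+\sum_{t=0}^T\big\|(W_t-W_{t-1})(b_t^H-b_t^N)\big\|^2 .\tag{3}$$

The next lemma carries the main argument for both theorems.

**Lemma 2 (Replacement by a Markov adjustment set).** *Let $U$ and $Z$ be adjustment sets such that*

$$U_{t+1}\perp\!\!\!\perp(\bar Z_t,\bar U_t,\bar A_t)\mid U_t,A_t,\qquad t=0,\dots,T.\tag{4}$$

*Suppose that either*

*(a) $U\subseteq Z$, or*

*(b) $Z$ is a history and $A_t\perp\!\!\!\perp U_t\mid Z_t$ for $t=0,\dots,T$.*

*Then $b_{-1}^U=b_{-1}^Z$ and $\sigma_U^2\le\sigma_Z^2$.*

Together these lemmas give the corrected comparison theorem. In the notation of [4], the sets below are $H=(G,B,C,D)$, $N=(B,C)$ and $U=(G,C)$, and the d-separation hypotheses are the same.

**Theorem 1.** *Let $H$ be a sufficient history and let $N,U\subseteq H$. Build $\mathcal G_t$ from $U_{t+1}$, and suppose that for $t=0,\dots,T$,*

$$A_t\perp\!\!\!\perp_{\mathcal G_t}H_t\setminus N_t\mid N_t,\qquad Q_t\perp\!\!\!\perp_{\mathcal G_t}H_t\setminus U_t\mid U_t,A_t .$$

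*If $N\subseteq N'\subseteq H$ and $U\subseteq U'\subseteq H$, then $N'$ satisfies (W), $U'$ satisfies (R), and for every $P\in\mathcal M$,*

$$\tau_{N'}^2\ \ge\ \tau_H^2=\sigma_H^2\ \ge\ \sigma_U^2,\qquad\qquad \sigma_{U'}^2\ \ge\ \sigma_U^2 .$$

Part 1 of the comparison theorem of [4] states that the variance does not increase along $N,H,U$. Part 2 states the same along $N,N',H,U',U$. Wherever $\psi$ is the efficient influence function, as [4] takes it to be, Theorem 1 therefore gives part 1 and the second and fourth inequalities of part 2. Examples 2 and 3 show that the first and third inequalities are false. They also show that part 1 fails if either $\sigma^2$ or $\tau^2$ is used throughout.

### 4.1 The extent to which $O$ is optimal

To compare $O$ with a history, we need the independence in case (b) of Lemma 2. Its analogue for a point treatment appears in [1], and Jung et al [11] give a complete graphical criterion for sequential adjustment. We prove directly the one implication that we need.

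**Lemma 3.** *If $H$ is a sufficient history, then $A_t\perp\!\!\!\perp_{\mathcal G}O_t\setminus H_t\mid H_t$ for $t=0,\dots,T$.*

**Theorem 2.** *The set $O$ and all its supersets satisfy (R). If $Z$ is a sufficient history, or if $Z\supseteq O$, then $\sigma_O^2\le\sigma_Z^2$ for every $P\in\mathcal M$.*

By Lemma 1, we also have $\sigma_O^2\le\tau_{N'}^2$ for every $N'$ as in Theorem 1. Theorem 2 is consistent with the impossibility result of [2], since $O$ need not be a history.

When $T=0$, every adjustment set is a history, so $O$ is optimal without restriction. This already fails for $T=1$. Let $\mathcal G^*$ be the graph with $X_0=\{L,M\}$, $X_1=\{R,S\}$, binary treatments and arrows

$$L\to R,\qquad L\to A_1,\qquad M\to S,\qquad A_0,\,A_1,\,M,\,R,\,S\to Y .$$

**Theorem 3.** *In $\mathcal G^*$, consider the estimation of $\chi_{(1,1)}$. Every set satisfying (R) also satisfies (W) and has $\sigma^2=\tau^2$. For each such set, including $O$, there is a law in $\mathcal M$ under which another such set has strictly smaller variance.*

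The gap in [4] can be located exactly. An arbitrary competitor is written there as $(B',C)$ with $B'\subseteq B$, and the comparison theorem is then invoked. That theorem only concerns sets containing all of $(B,C)$ or all of $(G,C)$, and $(B',C)$ may contain neither.

### 4.2 Numerical illustrations

All values below are exact. Treatments take values in $\{0,1\}$, variances refer to $a=(1,1)$, and a *sign* is a variable uniform on $\{-1,1\}$.

**Example 1 ($O$ is not optimal).** In $\mathcal G^*$, compare

$$O=(\{L,M\},\{A_0,M,R,S\})\quad\text{and}\quad Z=(\{L,M\},\{A_0,R,S\}).$$

Under every law in $\mathcal M$, the blocks $A_0$, $(L,R,A_1)$ and $(M,S)$ are independent. The definition of $w$ then gives $w=W$ for every adjustment set that contains $A_0$ at time 1.

Both $O$ and $Z$ have $\pi_0=P(A_0=a_0)$ and $\pi_1=P(A_1=a_1\mid R)$. Hence $E\{W_1f(M,R,S)\}=Ef(M,R,S)$ for every integrable $f$. Taking $f=E(Y\mid \bar A_1=a,M,R,S)$ shows that both sets satisfy (W), and therefore (R).

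Now let $L$ and $M$ be independent signs. Obtain $R$ from $L$, and $S$ from $M$, by independent sign changes of probability $1/4$. Let

$$P(A_0=1)=\tfrac12,\qquad P(A_1=1\mid L)=\tfrac12+\tfrac L4,\qquad Y=A_0A_1(40RS+\eta),$$

where $\eta=2M-S$. We have

$$E(\eta\mid S)=0,\qquad E(\eta\mid M)=\tfrac32M,\qquad E\eta^2=3 .$$

Moreover $W_0=2A_0$ and $\pi_1=\frac12+\frac R8$, so

$$EW_1^2=2E\frac1{\pi_1}=\frac{64}{15},\qquad E(LW_1)=E\frac{R+1}{4\pi_1}=\frac25 .$$

The regressions of $Z$ are $b_1=40RS$ and $b_0=10LM$. Those of $O$ are $40RS+\eta$ and $10LM+\frac32M$. Both sets have $b_{-1}=0$. Therefore

$$\psi_O=\xi+\zeta,\qquad\psi_Z=\xi+W_1\eta,$$

where

$$\xi=10LM+W_0(40RS-10LM),\qquad\zeta=\tfrac32M+W_0(\eta-\tfrac32M).$$

Here $E\xi^2=100+2(1600-100)=3100$ and $E\zeta^2=\frac94+2(3-\frac94)=\frac{15}4$. Also $E(\xi\zeta)=0$, because $E(\xi\mid A_0,M,S)=0$. Since $\xi=80RS-10LM$ when $A_0=1$,

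$$E(\xi W_1\eta)=80\,E(RW_1)E(S\eta)-10\,E(LW_1)E(M\eta)=0-10\cdot\tfrac25\cdot\tfrac32=-6 .$$

Consequently,

$$\sigma_Z^2=3100+3\cdot\tfrac{64}{15}-12=3100.8\ <\ 3103.75=3100+\tfrac{15}{4}=\sigma_O^2 .$$

Adding independent centred noise to $Y$ increases both variances by the same amount, so the deterministic outcome plays no role.

**Example 2 (Exclusion of variables).** Take the graph $A_0\leftarrow X\to A_1\to Y$ and the history $H=N=(\{X\},\{X,A_0\})$. Let $X$ be a sign, and let $Y$ be a sign independent of everything else. Let the treatment probabilities given $X$ be $p_0=\frac12+\frac X4$ and $p_1=\frac12-\frac X4$.

The regressions $b_1,b_0,b_{-1}$ vanish for every set, so $\tau^2=EW_1^2$ and $\sigma^2=Ew_1^2$. In particular, $\sigma_H^2=E\{1/(p_0p_1)\}=16/3$.

- The set $U=(\{X\},\emptyset)$ meets the hypotheses of Theorem 1. It has $\sigma_U^2=2$, but $\tau_U^2=4E(p_1/p_0)=20/3>\tau_H^2$. Thus part 1 of the comparison theorem fails for $\tau^2$.
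- The set $U=(\emptyset,\{A_0\})$ also meets the hypotheses. Its superset $U'=(\emptyset,\{X,A_0\})$ has $w=W$ and variance $4E(p_0/p_1)=20/3>\sigma_H^2$. Thus the third inequality of part 2 fails for both variances.

These three sets satisfy (R) by Theorem 1. The last two satisfy (W) because $w=W$, and the first does because $E(W_0\mid X,A_1,Y)=1$ under every law. By contrast, $O=(\emptyset,\emptyset)$ satisfies (R) but has $EW_1=3/4$ under the law above, so it violates (W) when $Y=1$.

**Example 3 (Inclusion of variables).** First take no covariates and the single arrow $A_1\to Y$. Let the treatments be fair coins and let $Y$ be an independent sign. The sets $H=(\emptyset,\{A_0\})$ and $N=U=(\emptyset,\emptyset)$ meet the hypotheses of Theorem 1, yet $\sigma_N^2=2<4=\sigma_H^2$. Thus part 1 fails for $\sigma^2$.

Next take $X_0=\{X\}$ and $X_1=\{S,R\}$, with arrows $X\to R\leftarrow S$ and $S,A_0,A_1\to Y$. Let $H=U=V$, and put

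$$N=(\{X\},\{A_0\}),\qquad N'=(\{X\},\{A_0,R\}).$$

The hypotheses of Theorem 1 hold, and both sets have $w=W$ under every law. Let $X$ and $S$ be independent signs, $R=X+S$, $Y=S$, $P(A_0=1)=1/2$ and $P(A_1=1)=8/9$.

The pair $(b_0,b_1)$ equals $(0,S)$ for $H$, $(0,0)$ for $N$, and $(X/2,R/2)$ for $N'$. We have $\sigma_H^2=2$, $E(W_0-1)^2=1$ and $E(W_1-W_0)^2=1/4$. Formula (3) gives

$$\tau_N^2=2+\tfrac14\ <\ 2+\tfrac14+\tfrac18=\tau_{N'}^2 .$$

Thus the first inequality of part 2 fails for both variances.

## 5 Conclusion

Dropping variables between time points, as proposed in [4], does yield a single graphical choice that is at least as efficient as every classical time-dependent adjustment set. It does not yield an optimum over the enlarged class. Theorem 3 shows that no other graphical rule can do so in all graphs.

The guarantee for $O$ concerns estimators with influence function $\varphi_O$. For finitely valued data, the nested regression computed from empirical conditional means is one such estimator. Estimators built from products of reduced propensity scores need separate justification, since $O$ can violate the weighting identity.

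## Appendix

### Verification of the influence function

Differentiate at $\epsilon=0$ along $dP_\epsilon=(1+\epsilon s)\,dP$, where $s$ is bounded and centred. With $J_{-1}=1$, the quotient rule gives

$$\dot b_{T+1}=0,\qquad\dot b_t=E\{\dot b_{t+1}+(b_{t+1}-b_t)s\mid Z_t^\circ,J_t=1\}.$$

Thus $E(w_t\dot b_t)=E(w_t\dot b_{t+1})+E\{w_t(b_{t+1}-b_t)s\}$. By (1), $E(w_t\dot b_{t+1})=E(w_{t+1}\dot b_{t+1})$ for $t<T$. Summing over $t$ gives $\dot b_{-1}=E(\varphi_Zs)$. Since $E\varphi_Z=0$, this identifies $\varphi_Z$ as the nonparametric influence function.

### Proof of Lemma 1

The hypothesis gives equal propensity scores, and hence equal product weights. Summation by parts gives, for any adjustment set,

$$\psi=W_TY-\sum_{t=0}^T(W_t-W_{t-1})b_t-b_{-1}.$$

Up to a constant, therefore, $\psi_N=\psi_H+\sum_tr_t$, where $r_t=(W_t-W_{t-1})(b_t^H-b_t^N)$.

The term $r_t$ is a function of $(H_t,A_t)$ with mean zero given $H_t$. The term $W_t(b_{t+1}^H-b_t^H)$ of $\psi_H$ is a function of $(H_t,A_t,H_{t+1})$ with mean zero given $(H_t,A_t)$. The two kinds of terms thus alternate in one martingale difference sequence as $H_0,A_0,H_1,\dots,A_T,Y$ are revealed. They are orthogonal, which proves (3).

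The filtration does not depend on $a$, so the same argument applies to linear combinations over regimes. ∎

### Proof of Lemma 2

Write $b_t,w_t$ for the regressions and weights of $Z$, and $m_t,u_t$ for those of $U$. Put $d_t=m_{t+1}-m_t$ and $\mathcal F_t=\sigma(\bar Z_t,\bar U_t,\bar A_t)$. Sums run from $-1$ to $T$.

In both cases, every treatment in $U_t$ belongs to $Z_t$. Hence $w_t$ and $u_t$ vanish outside $\{J_t^U=1\}$. By (4),

$$E(d_t\mid\mathcal F_t)=0\quad\text{on }\{J_t^U=1\}.\tag{5}$$

So $(w_td_t)$ and $(u_td_t)$ are martingale difference sequences.

*Step 1: the weights.* We claim that

$$E(w_t\mid U_t,A_t,U_{t+1})=u_t .\tag{6}$$

This is trivial for $t=-1$. In case (b), we have $w=W$, and the assumed independence gives

$$E(w_t\mid Z_t,U_t)=w_{t-1}.\tag{7}$$

Suppose that (6) holds at $t-1$. Then

$$E(w_t\mid U_t^\circ)=E(w_{t-1}\mid U_t^\circ)=E(u_{t-1}\mid U_t^\circ),$$

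where the first equality follows from (1) in case (a) and from (7) in case (b). Thus $E(w_t\mid U_t,A_t)$ has the properties that characterize $u_t$. By (4), conditioning also on $U_{t+1}$ changes nothing, which proves (6).

Since $d_t$ is a function of $(U_t,U_{t+1})$, we obtain $u_td_t=E(w_td_t\mid U_t,A_t,U_{t+1})$. Jensen's inequality gives

$$\sigma_U^2=\sum_t\|u_td_t\|^2\le\sum_t\|w_td_t\|^2 .\tag{8}$$

*Step 2: the regressions.* In case (a), backward induction using (5) gives $b_t=m_t$. The right side of (8) is then $\sigma_Z^2$, and we are done.

In case (b), put $e_t=m_t-b_t$, so that $e_{T+1}=0$. We show by backward induction that

$$E(e_t\mid Z_t)=0\quad\text{on }\{\bar A_{t-1}=\bar a_{t-1}\}.\tag{9}$$

On $\{\bar A_t=\bar a_t\}$, the induction hypothesis, (5) and the assumed independence give, in turn,

$$b_t=E(m_{t+1}\mid Z_t,A_t)=E(m_t\mid Z_t,A_t)=E(m_t\mid Z_t).$$

Both ends are functions of $Z_t$, and $\pi_t>0$, so (9) follows. Taking expectations at $t=0$ gives $e_{-1}=0$, which is the asserted equality of functionals.

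Now split $w_t(m_{t+1}-b_t)$ in two ways:

$$w_t(b_{t+1}-b_t)+w_te_{t+1}=w_td_t+w_te_t .$$

The terms on the left are orthogonal by (9) at $t+1$, and those on the right are orthogonal by (5). The terms of $\varphi_Z$ are mutually orthogonal because $Z$ is a history. Take squared norms, sum over $t$, and use $e_{-1}=e_{T+1}=0$ to obtain

$$\sigma_Z^2=\sum_t\|w_td_t\|^2+\sum_{t=0}^T\big(\|w_te_t\|^2-\|w_{t-1}e_t\|^2\big).$$

By (7), $w_{t-1}e_t=E(w_te_t\mid Z_t,U_t)$. Each difference in the last sum is therefore nonnegative by Jensen's inequality. Together with (8), this gives $\sigma_Z^2\ge\sigma_U^2$.

*Contrasts.* Every orthogonality and every use of Jensen's inequality above comes from conditioning on a $\sigma$-field that does not depend on $a$. The argument is therefore unchanged when each product, such as $w_td_t$, is replaced by its combination $\sum_ac_aw_t^ad_t^a$. ∎

### Proof of Theorem 1

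By Section 3.2, the d-separations imply $A_t\perp\!\!\!\perp H_t\mid N_t$ and $U_{t+1}\perp\!\!\!\perp H_t\mid U_t,A_t$. The first independence also holds with $N_t'$ in place of $N_t$, so Lemma 1 gives the assertions about $N'$.

Since $H_t$ contains $\bar U_t'$, $\bar U_t$ and $\bar A_{t-1}$, the second independence gives (4) for $Z=U'$, and in particular for $Z=H$. Lemma 2(a), applied to these two sets, gives the remaining assertions. ∎

### Proof of Lemma 3

Suppose that some $S\in O_t\setminus H_t$ is d-connected to $A_t$ given $H_t$. It is a covariate, since $\bar A_{t-1}\subseteq H_t$. Choose a linear normal model on $\mathcal G$, with variables marked by a star, in which $\operatorname{cov}(A_t^*,S^*\mid H_t^*)\ne0$. For a node $K$, let $v_K$ be its error variance and let $\ell_K$ be its linear predictor with the treatment terms deleted.

Let $\Phi$ be the standard normal distribution function, and define $P\in\mathcal M$ as follows.

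- Given its parents, each covariate $K\in\bar X_t$ is normal with mean $\ell_K$ and variance $v_K$.
- For $k<t$, the probability of $A_k=a_k$ given the parents is $\frac12\exp\{-\ell_{A_k}^2/(2v_{A_k})\}$. That of $A_t=a_t$ is $g=\Phi(\ell_{A_t})$. The other levels share the remaining probability equally.
- Later treatments are uniform and independent of all other variables.
- By the definition of $O_t$, there is a directed path from $S$ to $Y$ whose intermediate nodes are covariates later than $A_t$. These covariates copy $S$, all other later covariates are constant, and $Y=\Phi(S)$.

Comparing densities shows that $\bar X_t$ given $\bar A_{t-1}=\bar a_{t-1}$ has the law of $\bar X_t^*$ given $\bar A_{t-1}^*=0$. On the event $\bar A_{t-1}=\bar a_{t-1}$, the pair $(\ell_{A_t},S)$ is therefore normal given $H_t$, with a fixed nonzero covariance.

It follows that $E(Y\mid\ell_{A_t},H_t)$ is strictly monotone in $\ell_{A_t}$, in a fixed direction. Since $g$ is strictly increasing in $\ell_{A_t}$, the covariance $\operatorname{cov}(g,Y\mid H_t)$ has a fixed strict sign on that event. Now

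$$E(W_TY)=E(W_tY)=E(W_{t-1}Y)+E\left\{W_{t-1}\frac{\operatorname{cov}(g,Y\mid H_t)}{\pi_t}\right\},$$

and the last term is nonzero. Replacing $g$ by $1/2$ removes this term and changes neither $E(W_{t-1}Y)$ nor $\chi_a$. So (W) fails under one of the two laws, contrary to the sufficiency of $H$. ∎

### Proof of Theorem 2

By (2), condition (4) holds for $U=O$ and every adjustment set $Z$. Lemma 2(a) with $Z=V$ shows that $O$ satisfies (R). The same lemma then gives (R) and the variance inequality for every $Z\supseteq O$. If $Z$ is a sufficient history, Lemma 3 supplies the hypothesis of Lemma 2(b). ∎

### Proof of Theorem 3

Let $Z$ satisfy (R). Then $A_0\in Z_1$, since otherwise the outcome $Y=A_0$ would give $b_{-1}=P(A_0=1)\ne1=\chi_{(1,1)}$. As noted in Example 1, it follows that $w=W$. Hence $Z$ satisfies (W) and $\sigma_Z^2=\tau_Z^2$.

Example 1 deals with $Z=O$. It remains to show that every $Z\ne O$ is strictly worse than $O$ under some law. Kim et al [3] use the same pattern of argument in their setting.

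Suppose that $L\in Z_1$. Use the law of Example 1, but let $Y$ be an independent sign. Each variance then equals $EW_1^2$, so $\sigma_Z^2=16/3>64/15=\sigma_O^2$.

Suppose instead that $L\notin Z_1$. Then $Z\subseteq O$, and some $Z_t$ omits a covariate of $O_t$. Use the law of Example 1, but let $A_1$ be an independent fair coin and put $Y=M+R+S$. All propensity scores equal $1/2$. The sets $O$ and $V$ have the same regressions,

$$m_1=M+R+S,\qquad m_0=\tfrac12L+\tfrac32M,$$

and hence the same variance. Formula (3) with $H=V$ and $N=Z$ gives

$$\sigma_Z^2-\sigma_O^2=\|m_0-b_0^Z\|^2+2\|m_1-b_1^Z\|^2 .$$

Each $m_t$ depends on every covariate of $O_t$, and all sign patterns of the covariates have positive probability. The right side is therefore positive. ∎
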